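\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage{cite}
\allowdisplaybreaks

\newcommand{\scheme}{QPBoost\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\clip}{\operatorname{clip}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Analyst Privacy for Low-Sensitivity Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a curator who answers arbitrary $1/n$-sensitive queries on $n$ records, and who must protect both the records and the queries of competing analysts. For hiding a single query from all other analysts, we give an offline mechanism, \scheme, with the optimal error $\widetilde O(n^{-1/2})$, where the previous bound was $\widetilde O(n^{-1/10})$. For hiding all outside queries from any $T$ colluding analysts who ask $k$ queries each, we prove that the optimal error is $\widetilde\Theta(\min\{1,\sqrt{Tk/n}\})$. In particular, the original notion of analyst privacy forces constant error on $n^2$ queries, even without collusion. These results answer questions on nonlinear queries raised by Hsu, Roth and Ullman and by Dwork, Naor and Vadhan.
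\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS} allows analysts to learn from a dataset while protecting its individual records. Its basic object is a \emph{low-sensitivity query}, a statistic in $[0,1]$ that moves by at most $1/n$ when one of the $n$ records changes. Averages over the records, called linear queries, are one example. Many statistics of interest in learning are nonlinear examples, such as the minimum empirical risk of a model class or the optimal cost of a clustering. Exponentially many low-sensitivity queries can be answered privately with error $\widetilde O(n^{-1/2})$~\cite{DRV}, and this rate is optimal~\cite{DN}.

Such accuracy requires the answer to one query to depend on the other queries~\cite{DNV}. An analyst may therefore learn which models a competitor is evaluating. Dwork, Naor and Vadhan~\cite{DNV} introduced \emph{many-to-one} analyst privacy, under which the view of each analyst is insensitive to everything that the others ask. They achieved error $\widetilde O(n^{-1/4})$ for linear queries, and Cohen et al.~\cite[Cor.~1.9]{Retro} recently proved a matching lower bound for online mechanisms. Hsu, Roth and Ullman~\cite{HRU} considered hiding one query, or one analyst, from all other analysts together. For linear queries given offline, they obtained errors $\widetilde O(n^{-1/2})$ and $\widetilde O(n^{-1/3})$, respectively. For low-sensitivity queries, two questions remained. 1)~Does the guarantee of~\cite{DNV} extend to these queries, and to colluding analysts? Both extensions are left open in~\cite{DNV}. 2)~Can one query be hidden at error $\widetilde O(n^{-1/2})$? This is left open in~\cite{HRU}, whose online mechanism has error $\widetilde O(n^{-1/10})$. We know of no better published bound offline.

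In this paper, we answer the first question negatively, and the second positively in the offline setting. Many-to-one privacy forces error $\Omega(1)$ once $n$ analysts ask $n$ queries each. More generally, we determine the optimal error, up to logarithms, for every coalition size and number of queries per analyst. In contrast, our \scheme mechanism hides one query at only a polylogarithmic cost in accuracy. We also show that hiding one whole analyst from all the others requires error $\Omega(n^{-1/3})$. We do not know whether this last bound is tight.

Specifically, \scheme builds a few synthetic datasets. In each round, every query decides independently whether to obtain a noisy answer, with a probability that grows with its past errors. The next synthetic dataset is then fitted privately to these answers. The design combines boosting for queries~\cite{DRV}, iterative reweighting~\cite{Clarkson}, and the exponential mechanism used as a learner~\cite{MT,KLNRS}. Its analysis uses the billboard argument~\cite{Billboard} and the principle of charging privacy only for rare outcomes~\cite{HR,CL}.

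For the lower bounds, we embed a regression problem with up to $\Theta(n)$ unknowns in the queries of each analyst, and mask its responses so that the analyst's own queries do not determine the solution. Accurate answers to an isolated analyst must correlate with the noise in the records. Analyst privacy preserves this correlation when other analysts are present, and summing over analysts contradicts DP. Related correlation arguments underlie tracing attacks~\cite{BUV,DSSUV}, lower bounds for private regression~\cite{CWZ}, and lower bounds for replicability~\cite{Stable}. The comparison with an isolated analyst also appears in~\cite{Retro}. The new ingredient is the embedding, which provides $\Theta(n)$ traceable coordinates per analyst at constant accuracy over a universe of polynomial size.

\noindent{\bf Notation.} We write $[n]=\{1,\ldots,n\}$. The map $\clip_\tau$ projects each coordinate onto $[-\tau,\tau]$, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants that may change between lines. The notation $\widetilde O$ treats $\varepsilon,\rho$ as constants and hides polylogarithmic factors in the number of queries, the universe size, $1/\beta$ and $1/\delta$.

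\section{Problem Formulation}

A curator holds a dataset $D\in\X^n$, where $\X$ is finite and $|\X|\ge2$. A query is a function $q:\X^n\to[0,1]$ with $|q(D)-q(D')|\le1/n$ whenever $D,D'$ differ in one record. Each of $m$ analysts submits a list of at most $k$ queries. We let $Q$ be the combined list, in which repeated queries are separate entries, and put $K=mk$. A mechanism is a measurable randomized map that receives $D$ and all the lists, and returns to each analyst an answer $z(q)$ for each of its queries. It is \emph{$(\alpha,\beta)$-accurate} if, on every input,
\[
\Pr\big[\,|z(q)-q(D)|\le\alpha\ \text{ for all }q\in Q\,\big]\ge1-\beta .
\]
It is \emph{weakly $\alpha$-accurate} if, on every input, each individual answer has error at most $\alpha$ with probability at least $2/3$.

\noindent{\bf Threat Model.} The curator is trusted. An adversary attacking a record sees all queries and all answers. An adversary attacking queries may know the whole dataset, and sees the answers of the analysts it controls. Neither is computationally bounded.

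\noindent{\bf Security Goals.} Two distributions are \emph{$(\varepsilon,\delta)$-close} if $P(S)\le e^\varepsilon P'(S)+\delta$ and $P'(S)\le e^\varepsilon P(S)+\delta$ for all events $S$. Throughout, $\varepsilon,\rho\in(0,1]$ and $\beta,\delta\in(0,1/2]$. We always require the first property below, together with one of the other three.
\begin{itemize}
\item \emph{Data privacy.} For fixed lists, changing one record yields $(\varepsilon,\delta)$-close distributions of all the answers.
\item \emph{One-query-to-many privacy~\cite{HRU}.} For fixed $D$, adding, removing or replacing one query of one analyst yields $(\rho,\delta)$-close distributions of the answers to all other analysts.
\item \emph{One-analyst-to-many privacy~\cite{HRU}.} The same holds when that analyst replaces its entire list.
\item \emph{Many-to-$T$ privacy.} For fixed $D$ and any coalition of at most $T$ analysts, replacing all lists outside the coalition yields $(\rho,\delta)$-close distributions of the answers to the coalition. The case $T=1$ is the notion of~\cite{DNV}, restricted to queries fixed in advance.
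\end{itemize}

We seek the smallest error compatible with each requirement. An interactive mechanism can be run on fixed lists, so our lower bounds also apply to interactive mechanisms.

\section{\scheme Mechanism}

The mechanism alternates between \emph{independent query sampling} and \emph{private dataset selection}. For a sufficiently large constant $C$, its public parameters are
\begin{gather*}
\Lambda=\Big\lceil C\ln\frac{K}{\beta\delta}\Big\rceil,\qquad R=4\Lambda+1,\qquad \eta=\frac{\rho}{2R},\\
M=\frac{n\ln|\X|+\Lambda}{\eta},\quad H=14MR^2,\quad \zeta=\frac{48\Lambda\sqrt{H\Lambda}}{\varepsilon n}.
\end{gather*}
It runs for $R$ rounds, and round $t$ produces a synthetic dataset $D_t\in\X^n$.

\subsection{Independent Query Sampling}

Define the loss of a query in round $t$, and its accumulated loss before that round, by
\begin{align*}
\ell_t(q)&=\min\Big\{1,\max\Big\{0,\frac{|q(D_t)-q(D)|}{\zeta}-2\Big\}\Big\},\\
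L_t(q)&=\textstyle\sum_{t'<t}\ell_{t'}(q).
\end{align*}
The loss is $0$ for errors up to $2\zeta$, and is $1$ for errors of $3\zeta$ or more. In round $t$, the curator places each $q\in Q$ in a sample $S_t$, independently, with probability
\begin{equation}\label{eq:p}
p_t(q)=\frac{1}{1+Ke^{-L_t(q)}}.
\end{equation}
For each $q\in S_t$, it computes $\tilde z_t(q)=q(D)+\mathrm{Lap}(\zeta/\Lambda)$ with fresh Laplace noise.

\subsection{Private Dataset Selection}

For each candidate $D'\in\X^n$, let
\[
\mathrm{err}_t(D')=\big|\{q\in S_t:|q(D')-\tilde z_t(q)|>\zeta\}\big|.
\]
The curator draws $D_t$ according to
\begin{equation}\label{eq:em}
\Pr[D_t=D']\ \propto\ \exp\big(-\eta\,\mathrm{err}_t(D')\big).
\end{equation}
After round $R$, a query in $S_R$ receives $\tilde z_R(q)$, projected onto $[0,1]$. Every other query receives the median of $q(D_1),\ldots,q(D_R)$.

\subsection{Illustrative Example}

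Take $\X=\{0,1\}$, $D=1100$, $K=3$, and the toy value $\zeta=0.1$. Three analysts each ask for the normalized Hamming distance from $D$ to a secret set. The sets for $q_1,q_2,q_3$ are $\{0000,1111\}$, $\{1100,0011\}$ and $\{1010,0101\}$, so the true answers are $1/2$, $0$ and $1/2$.

\noindent{\bf Independent Query Sampling.} Each query enters $S_1$ with probability $1/4$. Suppose that $S_1=\{q_1\}$ and $\tilde z_1(q_1)=0.52$.

\noindent{\bf Private Dataset Selection.} The six strings with two ones have weight $1$ in~\eqref{eq:em}, and the other ten have weight $e^{-\eta}$. Suppose that $D_1=1010$. This dataset is wrong on $q_2$ and $q_3$, whose sampling probabilities rise to $1/(1+3/e)$. Without $q_1$, the draw would have been uniform, which changes each probability by a factor of at most $e^\eta$.

\begin{remark}
The probabilities in~\eqref{eq:p} are never normalized over $Q$. A query can therefore influence the others only through $D_1,\ldots,D_R$. The analysis shows that the samples have size $\widetilde O(n)$ nonetheless.
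\end{remark}

\section{Theoretical Analysis}

We first state the achievable errors and the lower bounds, and then discuss the cost of the mechanism.

\subsection{Performance and Privacy Guarantees}

\begin{theorem}\label{thm:query}
\scheme is $(\varepsilon,\delta)$-data private, $(\rho,0)$-one-query-to-many private, and $(\alpha,\beta)$-accurate with
\[
\alpha=O\left(\frac{\sqrt{\ln|\X|}\;\ln^3(K/(\beta\delta))}{\varepsilon\sqrt{\rho n}}\right).
\]
\end{theorem}

\begin{proof}
Accuracy and data privacy are Lemmas~\ref{lem:acc} and~\ref{lem:dp} in Appendix~\ref{app:upper}. For analyst privacy, fix $D$ and two inputs that differ in one query. Give every query its own sampling and Laplace coins for every round, and condition on all these coins. Given $D_1,\ldots,D_{t-1}$, each unchanged query has the same sampling decision and noisy answer under both inputs. Hence $\mathrm{err}_t$ changes by at most $1$ at every candidate, and each probability in~\eqref{eq:em} changes by a factor of at most $e^{2\eta}$. The probability of any sequence $(D_1,\ldots,D_R)$ thus changes by a factor of at most $e^{2\eta R}=e^\rho$. The answers to the unchanged queries are the same function of this sequence under both inputs. Averaging over the coins proves the claim.
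\end{proof}

The rate $n^{-1/2}$ cannot be improved even without analyst privacy~\cite{DN}. The situation is different when all outside queries must be hidden.

\begin{theorem}\label{thm:many}
(a) There is an $(\varepsilon,\delta)$-data private, $(\rho,\delta)$-many-to-$T$ private mechanism that is $(\alpha,\beta)$-accurate with $\alpha=\widetilde O(\min\{1,\sqrt{Tk/n}\})$.

(b) Let $n\ge C$, $Tk\ge C$ and $m\ge nT$. There is a universe of size $O(n^5)$ on which every weakly $\alpha$-accurate mechanism that is $(1,1/n)$-data private and $(1,1/n)$-many-to-$T$ private has
\[
\alpha\ge c\min\{1,\sqrt{Tk/n}\}.
\]
In particular, $T=1$ and $m=k=n$ force $\alpha\ge c$.
\end{theorem}

\begin{proof}
For (a), we mask the answers of an accurate private mechanism separately for each analyst, as in the two-layer design of~\cite{DNV}. Run \scheme with failure probability $\min\{\beta/2,\delta/8\}$, and let $\alpha_0=\widetilde O(n^{-1/2})$ be its error. Add to each answer independent Gaussian noise of standard deviation $C\alpha_0\sqrt{Tk\ln(1/\delta)}/\rho$, and project onto $[0,1]$. Data privacy follows by post-processing, and accuracy by a union bound.

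Now fix $D$ and two inputs that agree on a coalition. If \scheme is accurate in both runs, the coalition's two answer vectors before the added noise are within Euclidean distance $2\alpha_0\sqrt{Tk}$. The Gaussian mechanism~\cite[Thm.~A.1]{DR} makes any two such vectors $(\rho,\delta/4)$-close, and the same holds for mixtures of them. Removing the conditioning on accuracy adds at most $(1+e)\delta/8$, so the total is below $\delta$.

Part (b) is proved in Appendix~\ref{app:lower}.
\end{proof}

The same hard instance separates hiding one analyst from hiding one query.

\begin{theorem}\label{thm:analyst}
Let $n\ge C$, $k\ge n$ and $m\ge n^{1/3}$. There is a universe of size $O(n^5)$ on which every weakly $\alpha$-accurate mechanism that is $(1,1/n)$-data private and $(1,1/n)$-one-analyst-to-many private has $\alpha\ge cn^{-1/3}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

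\subsection{Complexity Analysis}

\noindent{\bf Storage and Communication Cost.} Besides its input, \scheme stores $R$ synthetic datasets, one accumulated loss per query, and the noisy answers of the current round. It sends one number per query.

\noindent{\bf Computation Cost.} Sampling uses $O(RK)$ query evaluations. Implementing~\eqref{eq:em} by enumeration uses $O(RK|\X|^n)$ evaluations, so Theorem~\ref{thm:query} concerns sample efficiency only. The lower bounds hold regardless of running time.

\section{Conclusion}

For low-sensitivity queries, one query can be hidden from all other analysts at essentially no cost in accuracy. Hiding all outside queries from a coalition is possible only if the coalition asks at most about $n$ queries. Two questions are not resolved here: whether Theorem~\ref{thm:query} can be matched online, and what the exact rate is under one-analyst-to-many privacy.

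\appendices

\section{Proof of Theorem~\ref{thm:query}}\label{app:upper}

It remains to prove accuracy and data privacy. Both rest on the fact that few queries are sampled.

\begin{lemma}\label{lem:acc}
On every input, with probability at least $1-\min\{\beta,\delta/2\}$, we have $\sum_t|S_t|\le H$ and all answers have error at most $3\zeta$.
\end{lemma}

\begin{proof}
Call $q$ \emph{bad} for $D'$ if $|q(D')-q(D)|>2\zeta$. Let $\mu_t(D')$ be the sum of $p_t(q)$ over the queries that are bad for $D'$, and let $\nu_t=\sum_{q\in Q}p_t(q)$. We exclude five kinds of events. Each probability below is conditional on all earlier rounds.

(i) Some Laplace variable of round $t$ exceeds $\zeta$ in absolute value. This has probability at most $Ke^{-\Lambda}$.

(ii) We have $\mathrm{err}_t(D)=0$ but $\mathrm{err}_t(D_t)>M$. By~\eqref{eq:em}, this has probability at most $|\X|^ne^{-\eta M}=e^{-\Lambda}$.

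(iii) Some $D'$ with $\mu_t(D')\ge4M$ has at most $M$ bad queries in $S_t$. For fixed $D'$, the number $Y$ of its sampled bad queries satisfies
\[
\Pr[Y\le M]\le e^M\E e^{-Y}\le e^{M-4M(1-1/e)}\le e^{-M}.
\]
As $\eta\le1$, a union bound gives $|\X|^ne^{-M}\le e^{-\Lambda}$.

(iv) We have $\nu_t\le7MR$ but $|S_t|>14MR$. The Chernoff bound gives probability at most $e^{-7MR/3}\le e^{-\Lambda}$.

(v) Some query with $L_R(q)\ge2\Lambda$ is missing from $S_R$. By~\eqref{eq:p}, this has probability at most $K^2e^{-2\Lambda}$.

Over all rounds, the total is at most $(KR+3R+K^2)e^{-\Lambda}$, which is at most $\min\{\beta,\delta/2\}$ by the choice of $\Lambda$. Suppose that none of these events occurs.

By (i), $\mathrm{err}_t(D)=0$, and every sampled query that is bad for $D_t$ is counted in $\mathrm{err}_t(D_t)$. By (ii) and (iii), $\mu_t(D_t)<4M$. The sampling probability of a query changes only if the query is bad for $D_t$, and then it grows by a factor of at most $e$. Hence
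\[
\nu_{t+1}\le\nu_t+4(e-1)M\le\nu_t+7M.
\]
Since $\nu_1\le1\le M$, we have $\nu_t\le7MR$ in every round. Now (iv) gives $\sum_t|S_t|\le H$.

A query in $S_R$ has error at most $\zeta$. Any other query has $L_R(q)<2\Lambda$ by (v), so $\ell_t(q)=1$ in at most $2\Lambda$ of the $4\Lambda+1$ rounds. A strict majority of the values $q(D_t)$, and therefore their median, are within $3\zeta$ of $q(D)$.
\end{proof}

Substituting the parameters gives
\[
\zeta=O\big(\Lambda^3\sqrt{n\ln|\X|+\Lambda}\,/(\varepsilon\sqrt\rho\,n)\big).
\]
This is the bound of Theorem~\ref{thm:query} when $\Lambda\le n$. When $\Lambda>n$, that bound is trivial.

The next lemma is an instance of target charging~\cite{HR,CL}. We include a direct proof.

\begin{lemma}\label{lem:dp}
\scheme is $(\varepsilon,\delta)$-data private.
\end{lemma}

\begin{proof}
Consider the transcript that lists, for each round $t$ and query $q$, either $\tilde z_t(q)$ or the symbol $\bot$ if $q\notin S_t$, and ends each round with $D_t$. It determines all answers. Fix neighboring datasets, and take expectations under the first. Given the preceding transcript, $D_t$ has the same law under both.

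Put $\varepsilon_0=6\Lambda/(n\zeta)=\varepsilon/(8\sqrt{H\Lambda})$. Given the preceding transcript, $L_t(q)$ changes by at most $R/(n\zeta)$ between the datasets, and so do $\ln p_t(q)$ and $\ln(1-p_t(q))$. The Laplace log-density changes by at most $\Lambda/(n\zeta)$. Thus the log-likelihood ratio $Z$ of step $(t,q)$ satisfies $|Z|\le\varepsilon_0\le1/8$.

Let $p,p'$ be the two sampling probabilities at this step. We claim that $\E Z^2\le5p\varepsilon_0^2$. This is immediate if $p\ge1/4$. Otherwise, $|p-p'|\le2\varepsilon_0p$ and $1-p,1-p'\ge1/2$. Then $|Z|\le4\varepsilon_0p$ on the outcome $\bot$, and $\E Z^2\le p\varepsilon_0^2+16p^2\varepsilon_0^2\le5p\varepsilon_0^2$.

Set $\lambda=2\Lambda/\varepsilon\ge1$ and $\kappa=16\lambda^2\varepsilon_0^2=\Lambda/H$. Since $H\ge4\Lambda$, we have $\kappa\le1/4$ and $\lambda\varepsilon_0\le1/8$. We use $e^x\le1+x+x^2$ for $|x|\le1$. From $\E e^{-Z}=1$ we get $\E Z\le\E Z^2$, and hence $\E e^{\lambda Z}\le1+10p\lambda^2\varepsilon_0^2$. Therefore
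\begin{align*}
\E e^{\lambda Z-\kappa\mathbf 1[q\in S_t]}
&\le1+10p\lambda^2\varepsilon_0^2-(1-e^{-\kappa})e^{-1/8}p\\
&\le1+\big(10-16(7/8)^2\big)p\lambda^2\varepsilon_0^2\le1.
\end{align*}
Let $Z_{\rm tot}$ be the log-likelihood ratio of the whole transcript. Multiplying these conditional bounds gives $\E\exp(\lambda Z_{\rm tot}-\kappa\sum_t|S_t|)\le1$. By Markov's inequality and Lemma~\ref{lem:acc},
\[
\Pr[Z_{\rm tot}>\varepsilon]\le\delta/2+e^{-\lambda\varepsilon+\kappa H}=\delta/2+e^{-\Lambda}\le\delta.
\]
The same argument applies with the datasets exchanged, which proves the lemma.
\end{proof}

\section{Proofs of Theorems~\ref{thm:many}(b) and~\ref{thm:analyst}}\label{app:lower}

We use two standard facts~\cite[Thms.~4.4.5 and~8.3.23]{Ver}. A standard Gaussian $N_1\times N_2$ matrix has expected squared operator norm at most $C\max\{N_1,N_2\}$. For a class of sets of VC dimension $v$, the expected largest gap between probabilities and frequencies in $n$ independent samples is at most $C\sqrt{v/n}$.

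\subsection{The Hard Instance}

Let $n$ be large, $s\le n$ and $d\le c_0n$, where $c_0\le1$ is a small constant fixed in Lemma~\ref{lem:decode}. There are $s$ groups of analysts, and each group asks $d$ queries. Any remaining analysts submit fixed lists. Put $B=\lceil sd/n\rceil$ and $N=nB$, so that
\[
B\le n,\qquad sd\le N\le\min\{sd+n,\,n^2\}.
\]
Partition $[N]$ into blocks $I_1,\ldots,I_n$ of size $B$. Draw the following independently:
\begin{itemize}
\item a mask $\theta\sim\mathcal N(0,N\cdot\mathrm{Id}_N)$;
\item for each $i\in[s]$, standard Gaussian $\Omega_i\in\mathbb R^{N\times d}$, $a_i\in\mathbb R^d$ and $\xi_i\in\mathbb R^N$;
\item for each $r\in[n]$, a uniform $y_r\in I_r$ and $w_r\sim\mathcal N(0,1)$.
\end{itemize}
Write $\omega_{i,y}$ for row $y$ of $\Omega_i$, and set
\[
b_i=\theta-\Omega_ia_i+\xi_i,\qquad v_r=\theta_{y_r}+w_r.
\]
The universe is $\X=[N]\times\{j/n:j\in\mathbb Z,\ |j|\le n^3\}$. Record $r$ of $D$ is $(y_r,\bar v_r)$, where $\bar v_r$ is the grid point nearest to $v_r$. Observe that
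\begin{equation}\label{eq:reg}
v_r-b_{i,y_r}=\langle\omega_{i,y_r},a_i\rangle+w_r-\xi_{i,y_r}.
\end{equation}
Thus each record unmasks one noisy linear measurement of every $a_i$.

Let $\phi(x)=e^{-x^2/2}$. For $l\in[d]$, query $l$ of group $i$ maps a dataset $((y'_r,v'_r))_{r\in[n]}$ to
\begin{multline}\label{eq:query}
q_{il}=\frac12\sup_{h\in\mathbb R^d}\Big\{\frac1n\sum_{r=1}^n\phi\big(v'_r-b_{i,y'_r}-\langle\omega_{i,y'_r},h\rangle\big)\\
+\frac{2+\clip_2(h_l)}{100}\Big\}.
\end{multline}
This function takes values in $[0,1]$, has sensitivity at most $1/(2n)$, and is determined by $(\Omega_i,b_i)$.

The \emph{full run} applies the mechanism to $D$ and the queries of all groups. Expectations refer to this run unless stated otherwise. Put
\[
\tau=200\alpha+700/\sqrt n.
\]

\begin{lemma}\label{lem:decode}
There is an affine map, depending only on $n$ and $d$, that converts the answer to $q_{il}$ of any weakly $\alpha$-accurate mechanism into a number $F_{il}$ with $\Pr[|F_{il}-a_{il}|<\tau]\ge0.4$.
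\end{lemma}

\begin{proof}
Fix $i,l$, and write $\omega_r=\omega_{i,y_r}$ and $e_r=w_r-\xi_{i,y_r}$. The blocks are disjoint, so the $\omega_r$ and $e_r$ are all independent, with laws $\mathcal N(0,\mathrm{Id}_d)$ and $\mathcal N(0,2)$. Define
\begin{align*}
G(\Delta)&=\frac1n\sum_r\phi(e_r-\langle\omega_r,\Delta\rangle),\\
W&=\sup_{\|\Delta\|\le1}\{G(\Delta)+\Delta_l/100\}.
\end{align*}
Then $\E G(\Delta)=(3+\|\Delta\|^2)^{-1/2}$, and $\E W$ depends only on $n,d$. Each of the following events has probability at least $0.99$.

(i) $\sup_\Delta|G(\Delta)-\E G(\Delta)|\le0.01$. Indeed, $\phi$ is an average of indicators of symmetric intervals. The slabs $\{(\omega,e):|e-\langle\omega,\Delta\rangle|\le x\}$ are intersections of two halfspaces, so they have VC dimension $O(d)$. The expected supremum is thus at most $C\sqrt{d/n}$. Choose $c_0$ small and apply Markov's inequality.

(ii) $|W-\E W|\le5/\sqrt n$. Changing one pair $(\omega_r,e_r)$ changes $W$ by at most $1/n$, so $\operatorname{Var}W\le1/(4n)$. Apply Chebyshev's inequality.

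(iii) $|v_r|\le n^2$ for all $r$. Each $v_r$ is a centered Gaussian of variance at most $n^2+1$.

Let $\tilde q$ be~\eqref{eq:query} evaluated at the unrounded records. As $\phi$ is $1$-Lipschitz, (iii) gives $|2\tilde q-2q_{il}(D)|\le1/n$. By~\eqref{eq:reg}, at $h=a_i+\Delta$ the average in~\eqref{eq:query} equals $G(\Delta)$. Under (i), the expression in braces is at most $0.5+0.01+0.04=0.55$ when $\|\Delta\|>1$, and at least $3^{-1/2}-0.01>0.56$ when $\Delta=0$. The supremum can therefore be restricted to $\|\Delta\|\le1$. If $|a_{il}|\le1$, the clipping is inactive there, and
\[
2\tilde q=W+(2+a_{il})/100.
\]
Set $F_{il}=100(2z(q_{il})-\E W)-2$. If (i)--(iii) hold, $|a_{il}|\le1$, and the answer is accurate, then
\[
|F_{il}-a_{il}|\le100(2\alpha+1/n+5/\sqrt n)<\tau.
\]
The answer is accurate with probability at least $2/3$ conditionally on the whole instance. All these events therefore hold with probability at least $0.68\cdot\frac23-0.03>0.4$.
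\end{proof}

Given the instance and the answers of any run, define
\begin{gather*}
g_i=\clip_\tau(F_i-a_i),\quad A_i=|\{l:|F_{il}-a_{il}|<\tau\}|,\\
u_i=\sum_rw_r\,\omega_{i,y_r},\qquad \pi_i=-a_i-\Omega_i^\top\theta/N.
\end{gather*}
Each coordinate of $\pi_i$ has second moment $2$, and each coordinate of $u_i$ has second moment $n$. Together with Lemma~\ref{lem:decode}, this gives
\begin{equation}\label{eq:basic}
\E A_i\ge0.4d,\qquad\E|\langle g_i,\pi_i\rangle|\le2\tau d.
\end{equation}
Let $\Gamma=\tau\sqrt{sd}\,\|[\Omega_1\ \cdots\ \Omega_s]\|$. For all possible answers and every $J\subseteq[s]$,
\begin{equation}\label{eq:gamma}
\Big\|\sum_{i\in J}\Omega_ig_i\Big\|\le\Gamma,\qquad\text{and}\qquad\E\Gamma^2\le C\tau^2sdN.
\end{equation}

\subsection{Data Privacy Limits the Correlation}

\begin{lemma}\label{lem:compare}
If $P,P'$ are $(1,1/n)$-close and $|f|\le U$, then
\begin{align}
\E_P|f|&\le e\,\E_{P'}|f|+U/n,\label{eq:c1}\\
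\E_Pf&\le\E_{P'}f+2\E_{P'}|f|+2U/n.\label{eq:c2}
\end{align}
\end{lemma}

\begin{proof}
Integrating the closeness inequality for the events $\{|f|>x\}$ over $x\in[0,U]$ gives~\eqref{eq:c1}. Applied to the positive and negative parts of $f$, it gives $\E_Pf^+\le e\E_{P'}f^++U/n$ and $\E_Pf^-\ge(\E_{P'}f^--U/n)/e$. Subtracting gives~\eqref{eq:c2}.
\end{proof}

We always apply this lemma conditionally on all variables of the instance, so that only the mechanism's coins are random, and then average over the instance.

\begin{lemma}\label{lem:rows}
If the mechanism is $(1,1/n)$-data private, then
\[
\sum_{i=1}^s\E\langle g_i,u_i\rangle\le C\tau n\sqrt{sd}.
\]
\end{lemma}

\begin{proof}
With $V=\sum_i\Omega_ig_i$, the left side equals $\sum_r\E[V_{y_r}w_r]$. Let $V^{(r)}$ be the same vector computed from a run in which record $r$ is replaced by a fixed element of $\X$. The queries do not involve $(y_r,w_r)$, so $V^{(r)}$ is independent of this pair. Hence $V^{(r)}_{y_r}w_r$ has mean zero and second moment $\E\|V^{(r)}_{I_r}\|^2/B$, where the subscript $I_r$ denotes restriction to that block. By~\eqref{eq:c2} with $U=\Gamma|w_r|$,
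\[
\E[V_{y_r}w_r]\le2\big(\E\|V^{(r)}_{I_r}\|^2/B\big)^{1/2}+2\E\Gamma/n.
\]
By~\eqref{eq:c1} in the opposite direction, with $U=\Gamma^2$,
\[
\sum_r\E\|V^{(r)}_{I_r}\|^2\le\sum_r\big(e\,\E\|V_{I_r}\|^2+\E\Gamma^2/n\big)\le4\E\Gamma^2.
\]
The Cauchy--Schwarz inequality and $B\le n$ now give
\[
\sum_r\E[V_{y_r}w_r]\le6\sqrt{n/B}\,(\E\Gamma^2)^{1/2}.
\]
The claim follows from~\eqref{eq:gamma} and $N=nB$.
\end{proof}

\subsection{Accuracy Forces Correlation}

The following are the first- and second-order Stein formulas (see~\cite{BZ}) for a clipped error vector.

\begin{lemma}\label{lem:stein}
Let $a\in\mathbb R^d$ be Gaussian with positive definite inverse covariance $P$, and let $\sigma$ be the gradient of its log-density at $a$. For fixed $F\in\mathbb R^d$, put $g=\clip_\tau(F-a)$, $A=|\{l:|F_l-a_l|<\tau\}|$ and $\Psi=\langle g,\sigma\rangle-A$. Then
\[
\E\Psi=0,\qquad\E\Psi^2\le\tau^2d\,\|P\|+d.
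\]
\end{lemma}

\begin{proof}
First let each $g_l$ be a smooth function of $a_l$ that is bounded together with its first two derivatives, and put $\Psi=\sum_l(g_l\sigma_l+g_l')$. Integration by parts gives $\E[\Psi f]=-\E\langle g,\nabla f\rangle$ whenever $f$ and its gradient have polynomial growth. Taking $f=1$ shows that $\E\Psi=0$. Taking $f=\Psi$ and using $\nabla\sigma=-P$, we get
\begin{align*}
\E\Psi^2&=\E[g^\top Pg]-\sum_l\E[g_lg_l'\sigma_l+g_lg_l'']\\
&=\E[g^\top Pg]+\sum_l\E(g_l')^2,
\end{align*}
where the last step integrates $g_lg_l'\sigma_l$ by parts. Now mollify the clipping function. This preserves $|g_l|\le\tau$ and $|g_l'|\le1$, and $\sum_lg_l'\to-A$ almost surely. Dominated convergence completes the proof.
\end{proof}

Fix a group $i$. Its \emph{solo run} uses $D$ and the queries of group $i$, with all other lists replaced by fixed ones. Condition on the mechanism's coins and on
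\begin{equation}\label{eq:cond}
\Omega_i,\quad\xi_i,\quad\tilde\theta=\theta-\Omega_ia_i,\quad(y_r,v_r)_{r\in[n]}.
\end{equation}
These determine $D$ and $b_i=\tilde\theta+\xi_i$, and hence they determine $F_i$ in the solo run. The change of variables has unit Jacobian, so the conditional log-density of $a_i$ is, up to a constant,
\begin{multline}\label{eq:dens}
-\frac{\|a_i\|^2}{2}-\frac{\|\tilde\theta+\Omega_ia_i\|^2}{2N}\\
-\frac12\sum_r\big(v_r-\tilde\theta_{y_r}-\langle\omega_{i,y_r},a_i\rangle\big)^2.
\end{multline}
This is a Gaussian log-density with gradient $\pi_i+u_i$ and inverse covariance
\[
P_i=\mathrm{Id}_d+\Omega_i^\top\Omega_i/N+\sum_r\omega_{i,y_r}\omega_{i,y_r}^\top.
\]
Since $d\le n\le N$, we have $\E\|P_i\|\le Cn$. Define
\[
\Psi_i=\langle g_i,\pi_i+u_i\rangle-A_i.
\]
Lemma~\ref{lem:stein} and $\tau\ge1/\sqrt n$ yield
\begin{equation}\label{eq:solo}
\E_{\rm solo}|\Psi_i|\le(C\tau^2nd+d)^{1/2}\le C\tau\sqrt{nd}.
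\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:many}(b)]
Take $s=n$ and $d=\min\{Tk,\lfloor c_0n\rfloor\}$. Each group consists of $T$ analysts, who divide its $d$ queries among themselves.

For a fixed instance, $\Psi_i$ is a function of the answers to group $i$ alone. It is bounded in absolute value by $U=d+\tau\|\pi_i+u_i\|_1$, and $\E U\le d+3\tau d\sqrt n$. By many-to-$T$ privacy, these answers have $(1,1/n)$-close laws in the full and solo runs. Thus~\eqref{eq:c1} and~\eqref{eq:solo} show that in the full run
\[
\E|\Psi_i|\le C\tau\sqrt{nd}+(d+3\tau d\sqrt n)/n\le C\tau\sqrt{nd}.
\]
Average the identity $A_i=\langle g_i,u_i\rangle+\langle g_i,\pi_i\rangle-\Psi_i$ over $i$ and take expectations. By~\eqref{eq:basic} and Lemma~\ref{lem:rows},
\[
0.4d\le C\tau n\sqrt{d/s}+2\tau d+C\tau\sqrt{nd}\le C\tau\sqrt{nd}.
\]
Hence $200\alpha+700/\sqrt n\ge c\sqrt{d/n}$. The hypotheses make $d$ larger than any prescribed constant, so $\alpha\ge c\sqrt{d/n}\ge c\min\{1,\sqrt{Tk/n}\}$.
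\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analyst}]
Take $s=\lceil n^{1/3}\rceil$ and $d=\lfloor c_0n\rfloor$, with one analyst per group. For large $n$ we have $N\le2sd$, so $\E\Gamma\le C\tau sd$ by~\eqref{eq:gamma}.

Fix $i$. Condition on the coins, on~\eqref{eq:cond}, and also on $(\Omega_j,a_j,b_j)$ for all $j\ne i$. This determines $F_i$ in the full run. The log-density~\eqref{eq:dens} gains the term
\[
-\frac12\sum_{j\ne i}\|b_j-\tilde\theta-\Omega_ia_i+\Omega_ja_j\|^2,
\]
whose gradient in $a_i$ is $\sum_{j\ne i}\Omega_i^\top\xi_j$. Apply the first assertion of Lemma~\ref{lem:stein} and sum over $i$. With $V_{-j}=\sum_{i\ne j}\Omega_ig_i$, we obtain
\begin{equation}\label{eq:full}
\sum_i\E A_i=\sum_i\E\langle g_i,\pi_i+u_i\rangle+\sum_j\E\langle V_{-j},\xi_j\rangle.
\end{equation}

For a fixed instance, $V_{-j}$ depends only on the answers to analysts other than $j$. Let $V'_{-j}$ be the same vector computed from a run in which analyst $j$ submits a fixed list. It is independent of $\xi_j$, so $\langle V'_{-j},\xi_j\rangle$ has mean zero and expected absolute value at most $\E\Gamma$. By one-analyst-to-many privacy, we may apply~\eqref{eq:c2} with $U=\Gamma\|\xi_j\|$. Since $\Gamma$ is independent of $\xi_j$ and $\sqrt N\le n$,
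\[
\E\langle V_{-j},\xi_j\rangle\le2\E\Gamma+2\sqrt N\,\E\Gamma/n\le C\tau sd.
\]
Substitute this bound,~\eqref{eq:basic} and Lemma~\ref{lem:rows} into~\eqref{eq:full}, and divide by $sd$:
\[
0.4\le C\tau\big(1+n/\sqrt{sd}+s\big)\le C\tau n^{1/3}.
\]
Thus $200\alpha+700/\sqrt n\ge cn^{-1/3}$, and $\alpha\ge cn^{-1/3}$ for large $n$.
\end{proof}

\end{document}
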